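# Learning Low-Rank Distributions Under Log Loss in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a joint distribution on two alphabets of size at most $k$ from $n$ samples, in Kullback–Leibler (KL) divergence. For mixtures of $r$ product distributions, the optimal risk is $rk/n$ up to a logarithmic factor. Without further assumptions, the known polynomial-time guarantees are of order $\min\{\sqrt{rk/n},\,k^2/n\}$. We close this gap, up to polylogarithmic factors, for every fixed $r$. The estimator applies modal decomposition on adaptively chosen rectangles and assembles the resulting features one column at a time. It needs no anchor symbols, spectral gap, or lower bound on the probabilities. For arbitrary distributions of rank $r$, a second estimator attains risk $(rk/n)^{2/3}$ up to logarithmic factors. Both run in time polynomial in $k$, $r$, and $n$.

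## 1. Introduction

Predicting one discrete variable from another is a basic task in language modeling, recommendation, and the analysis of count data. For large alphabets, a standard assumption is that the two variables interact through a few latent classes:

$$P(x,y)=\sum_{h=1}^r \pi_h\,p_h(x)\,q_h(y),\tag{1}$$

where $\pi$, $p_h$, and $q_h$ are probability distributions. This is the model of probabilistic latent semantic analysis and of low-rank bigram prediction. Such models are evaluated by log loss, whose excess over the optimum is the KL divergence. Two families of estimators are available.

1. *Likelihood* methods fit the model directly. Falahatgar et al. (2016) obtained nearly optimal KL bounds for the global optimum of a penalized likelihood. That problem is nonconvex, and their algorithm is guaranteed only to converge to stationary points.
2. *Spectral* methods run in polynomial time and achieve $\ell_1$ error $\sqrt{rk/n}$ up to logarithms (Jain and Orlitsky, 2020; Chhor et al., 2024). After smoothing, this gives a KL bound of the same order, which is the square root of the optimal one.

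This leaves open whether the fast KL rate can be attained in polynomial time. The difficulty lies in the small entries of $P$. They must be estimated more precisely than the large ones, their locations are unknown, and the marginals need not reveal them.

We describe our approach in terms of the feature geometry of Xu and Zheng (2024). There, a product *metric distribution* defines an inner product on joint functions. Features are learned by low-rank approximation in that inner product and are afterwards assembled into a model. For weakly dependent variables, one such geometry describes the log loss to second order. For strongly dependent variables, the relevant weights $1/P(x,y)$ can be far from any product. We therefore let the geometry vary with the symbol $y$ and with the size of the entries being estimated.

We prove the following results.

- For every mixture (1), a polynomial-time estimator has KL risk at most $[C(1+r^{-1}\log(n/k))]^r\,(k/n)\log^6 n$ (Theorem 1). For fixed $r$, this lowers the sample size needed for risk $\varepsilon$ from about $k/\varepsilon^2$ to the optimal $k/\varepsilon$, up to polylogarithmic factors.
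- For every distribution of rank at most $r$, a convex program has KL risk at most $C(rk\log n/n)^{2/3}\log n$ (Theorem 2). This improves the exponent $1/2$ with no exponential dependence on $r$, but does not reach the optimal exponent $1$.

Section 2 collects the tools. Sections 3 and 4 present the two estimators, and Sections 5 and 6 discuss earlier work and remaining questions. Proofs are in the appendix.

## 2. Notations and Preliminaries

We observe $n$ independent samples from $P$ on $\mathcal X\times\mathcal Y$. Let $k=\max\{|\mathcal X|,|\mathcal Y|\}\ge2$, and assume $1\le r\le k\le n$, with $r$ known. The letters $C,c$ denote positive absolute constants that may change between occurrences.

For a matrix $A$, we write $A_{S,T}$ for a submatrix and $A(S,T)$ for the sum of its entries. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_*$ the nuclear norm. The *nonnegative rank* of $A$ is the least number of nonnegative rank-one matrices that sum to $A$. Thus (1) says that $P$ has nonnegative rank at most $r$. As usual, we count a singular value decomposition (SVD) as an exact polynomial-time operation.

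### 2.1 Risk Measures

Let $\mathrm{KL}(P\|Q)=\sum P\log(P/Q)$. For nonnegative arrays, not necessarily normalized, let $H^2(A,B)=\sum(\sqrt A-\sqrt B)^2$.

**Fact 1** (Birgé and Massart, 1998). If $P,Q$ are distributions and $P\le\rho Q$ entrywise, then $\mathrm{KL}(P\|Q)\le(2+\log\rho)H^2(P,Q)$.

**Fact 2.** If $|\mathcal X|=|\mathcal Y|=k$, every estimator has KL risk at least $c\min\{rk/n,1\}$ on some distribution of nonnegative rank at most $r$.

Indeed, this class contains every distribution supported on $r$ given rows. Estimating an arbitrary distribution on $rk$ symbols incurs expected $\ell_1$ error at least $c\min\{\sqrt{rk/n},1\}$ (Chhor et al., 2024, Theorem 1). Fact 2 then follows from the Pinsker and Jensen inequalities.

### 2.2 Feature Geometry on a Rectangle

We equip a rectangle $S\times T$ with the uniform metric distribution. The modal decomposition of a function $N$ on $S\times T$ is then its SVD. Its top $r$ modes minimize the distance from $N$ to $\sum_{i\le r}f_i\otimes g_i$, which is the uncentered form of the H-score problem of Xu and Zheng (2024).

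The *feature projection* of $N$ is the orthogonal projection $\Pi$ onto its top $\min\{r,|S|\}$ left singular vectors.

**Property 1.** If $\operatorname{rank}A\le r$, then $\|(I-\Pi)A\|\le2\|N-A\|$.

This holds because $\|(I-\Pi)N\|=\sigma_{r+1}(N)\le\|N-A\|$.

### 2.3 Concentration

**Fact 3** (Matrix Bernstein inequality; Tropp, 2015, Theorem 6.1.1). Let $Z_i$ be independent centered matrices of the same shape, with at most $d$ rows and $d$ columns. Suppose $\|Z_i\|\le b$, $\|\sum\mathbb E Z_iZ_i^{\mathsf T}\|\le v$, and $\|\sum\mathbb E Z_i^{\mathsf T}Z_i\|\le v$. Then

$$\mathbb P\Big\{\Big\|\sum Z_i\Big\|>u\Big\}\le2d\exp\Big(-\frac{u^2}{2v+2bu/3}\Big),\qquad \mathbb E\Big\|\sum Z_i\Big\|\le\sqrt{2v\log 2d}+\frac b3\log 2d .$$

A *Poisson table* with mean $M$ has independent entries $N(x,y)\sim\mathrm{Poi}(M(x,y))$.

**Property 2.** Let $\lambda>0$.

(a) If $\xi\sim\mathrm{Poi}(\mu)$, then with probability at least $1-2e^{-3\lambda/8}$,
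$$\xi\le2\mu+\lambda\qquad\text{and}\qquad\mu\le2\xi+\lambda.\tag{2}$$

(b) Let $N$ be a Poisson table with mean $M$ and at most $d$ rows and $d$ columns. If $\sigma^2\ge\lambda$ bounds every row and column sum of $M$, then $\|N-M\|^2\le\sigma^2\lambda$ with probability at least $1-2de^{-3\lambda/8}$.

We verify this in Appendix A.1.

### 2.4 Reduction to Flat Marginals

Put $d=2k$. A distribution on $[d]\times[d]$ is *flat* if all its marginal probabilities are at most $4/d$. A *splitting* of $P$ replaces each row and each column by copies that share its mass equally, and then pads with zero rows and columns. Splitting increases neither the rank nor the nonnegative rank.

The next lemma, proved in Appendix A.2, lets us work with flat distributions and the Hellinger distance.

**Lemma 1.** Let $n\ge C_0k\log n$, where $C_0$ is a large absolute constant. Suppose an algorithm, given $\lceil n/2\rceil$ samples from any flat splitting $P'$ of $P$, returns a nonnegative matrix $\tilde P$ such that
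$$\mathbb E\big[\mathbb 1_G\,H^2(P',\tilde P)\big]\le\delta$$
for some event $G$ of probability at least $1-2/n$. Then, with polynomial additional time, $n$ samples from $P$ yield a distribution $Q$ with $\mathbb E\,\mathrm{KL}(P\|Q)\le C(\delta+1/n)\log n$.

## 3. Local Geometry and Feature Learning

We first work with Poisson tables. Let $M$ be a $d\times d$ matrix of nonnegative rank at most $r$ whose column sums are at most a known number $D$. Assume $2\le d\le n$ and $1\le D\le n$. Fix a parameter $\Gamma\ge2$, and set $\lambda=24\log n$.

### 3.1 Classes of Comparable Columns

Write $M(x,y)=\sum_{h\le r}a_h(x)b_h(y)$, where each $a_h$ is a probability vector. Then $0\le b_h(y)\le D$. Cover this range by the bins
$$[0,1/r],\quad(1/r,\Gamma/r],\quad(\Gamma/r,\Gamma^2/r],\quad\dots$$
Two columns are in the same *class* if their coefficients $b_h$ fall in the same bin for every $h$. The number $J$ of nonempty classes satisfies

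$$J\le\Big(2+\frac{\log(rD)}{\log\Gamma}\Big)^r.\tag{3}$$

The classes appear only in the analysis, and the algorithm does not try to recover them. Appendix A.3 establishes the following properties.

**Proposition 1.** For each class $\mathcal K$, there are nonnegative numbers $\ell(y)$ and $w(y)$, $y\in\mathcal K$, with $\sum_{\mathcal K}\ell\le r$ and $\sum_{\mathcal K}w\le r$, such that for every $y\in\mathcal K$:

(a) $M(S,y')\le\Gamma M(S,y)+1$ for all $y'\in\mathcal K$ and $S\subseteq[d]$;

(b) column $y$ of $M$ equals $M_{[d],\mathcal K}\,v$ for some $v$ with $\|v\|^2=\ell(y)$;

(c) $M(x,y)\le w(y)M(x,\mathcal K)$ for all $x$.

### 3.2 Feature Learning on Nested Level Sets

We estimate each column $y$ separately, descending through the levels
$$\theta_j=2^{-j}D,\qquad j=0,1,\dots,\lceil\log_2(Dd)\rceil .$$
The rows that enter level $\theta$ are those whose entry in column $y$ appears to be at most $\theta$. We look for a rectangle on these rows that has noise at scale $\theta$ and still contains the whole class of $y$.

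**Algorithm 1** (for column $y$). All rows enter level $\theta_0$. At level $\theta$, initialize $S$ to the set of rows that entered it. While $S$ is nonempty, make the following *pass*, using four fresh Poisson tables $N_1,\dots,N_4$ with mean $M$.

1. *Stopping.* If $\theta|S|\le\lambda$ or $N_1(S,y)>5\theta|S|$, set $\hat M(x,y)=0$ for all $x\in S$ and end this level.
2. *Choosing the geometry.* Let $T=\{y':N_1(S,y')\le25\Gamma\theta|S|\}$. Let $S^\circ$ consist of the $\lceil|S|/2\rceil$ rows of $S$ with the smallest values of $N_2(x,T)$.
3. *Learning.* Compute the feature projection $\Pi$ of $(N_3)_{S^\circ,T}$.
4. *Assembling.* Let $z=\Pi\,(N_4)_{S^\circ,y}$. For each $x\in S^\circ$, *accept* $\hat M(x,y)=z(x)$ if $z(x)\ge\theta/4$, and otherwise *defer* $x$ to the next level. Remove $S^\circ$ from $S$.

At the last level, $\theta d\le1\le\lambda$, so every remaining row is set to zero. Hence each row receives exactly one estimate.

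A level has at most $\lfloor\log_2d\rfloor+1$ passes. We index the tables in advance by level and pass number, which requires
$$R\le2(\log_2n+1)^2$$
quadruples. All columns use the same $4R$ tables. Estimating the whole matrix takes at most $dR$ SVDs.

### 3.3 Feature Assembling and Risk Bounds

**Definition 1.** A pass is *regular* if (2) holds for every count $N_1(S,y')$, $y'\in[d]$, and, in case it continues past Step 1, (2) also holds for every $N_2(x,T)$, $x\in S$, and
$$\|(N_3-M)_{S^\circ,T}\|^2\le411\,\Gamma\theta d\lambda .$$

The first of the next two results bounds the error of a single pass. The second shows that these errors add across levels, even when some rows are deferred by mistake. They are proved in Appendices A.4 and A.5.

**Proposition 2.** With probability at least $1-1/n$, all passes for all columns are regular. In a regular pass for column $y$ that reaches Step 4,
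$$\mathbb E_{N_4}\big[\theta^{-1}\|z-M_{S^\circ,y}\|^2\big]\le411\,\Gamma d\,\big(4\lambda\,\ell(y)+r\,w(y)\big).\tag{4}$$

**Proposition 3.** If all passes for column $y$ are regular, then
$$H^2\big(M_{[d],y},\hat M_{[d],y}\big)\le\lambda R+16\sum\theta^{-1}\|z-M_{S^\circ,y}\|^2,\tag{5}$$
where the sum is over the passes that reach Step 4.

Although each column has its own rectangles, the numbers $\ell(y)$ and $w(y)$ do not depend on them. Summing (4) over all $d$ columns therefore costs a factor proportional to $J$, rather than to $d$. This yields the main result, proved in Appendix A.6.

**Theorem 1.** There is an estimator $Q$, computable in time polynomial in $k$, $r$, and $n$, such that for every $P$ of nonnegative rank at most $r$,
$$\mathbb E\,\mathrm{KL}(P\|Q)\le\Big[C\Big(1+\frac{\log(n/k)}r\Big)\Big]^r\,\frac{k\log^6n}{n}.\tag{6}$$
If $P$ has a representation (1) in which, for each $y$, at most $s$ of the numbers $q_h(y)$ are nonzero, then the same construction with $\Gamma=2$ gives
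$$\mathbb E\,\mathrm{KL}(P\|Q)\le r^2\,(Cr\log n)^s\,\frac{k\log^6n}{n}.\tag{7}$$

For fixed $r$, (6) matches Fact 2 up to polylogarithmic factors. More generally, the first factor in (6) is $(n/k)^{o(1)}$ whenever $r=o(\log(n/k))$. For example, with fixed $r$ and $n=k^2$, the polynomial-time guarantee improves from $k^{-1/2}$ to $k^{-1}$, ignoring logarithms.

**Remark.** By the chain rule,
$$\sum_xP_X(x)\,\mathrm{KL}\big(P_{Y|X=x}\,\|\,Q_{Y|X=x}\big)\le\mathrm{KL}(P\|Q).$$
The bounds therefore also hold for the excess log loss of predicting $Y$ from $X$, which is the risk studied by Falahatgar et al. (2016).

## 4. Learning With General Rank

We now assume only that $\operatorname{rank}P\le r$. Here a single modal decomposition serves to confine a likelihood search to a small convex set.

Suppose $P$ is flat on $[d]\times[d]$, and take two independent samples of size $m=\lfloor n/4\rfloor$. Let $\hat P_r$ be the sum of the top $r$ modes of the first empirical distribution. For a large absolute constant $C_1$, set
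$$\eta=C_1\sqrt{\frac{\log n}{nd}},\qquad\varepsilon=\Big(\frac{rd\log n}{n}\Big)^{2/3},\qquad\tau=\frac{\varepsilon}{d^2}.$$
Let $\mathcal C$ be the set of distributions $Q$ with $\|Q-\hat P_r\|_*\le5r\eta$. Using the second sample $(x_i,y_i)_{i\le m}$, solve

$$\underset{Q\in\mathcal C}{\text{maximize}}\quad\frac1m\sum_{i=1}^m\log\big(Q(x_i,y_i)+\tau\big)\tag{8}$$

to additive accuracy $1/n$. Together with Lemma 1, this gives the following guarantee, proved in Appendix A.7.

**Theorem 2.** There is an estimator $Q$, computable in time polynomial in $k$, $r$, and $n$, such that for every $P$ of rank at most $r$,
$$\mathbb E\,\mathrm{KL}(P\|Q)\le C\Big(\frac{rk\log n}{n}\Big)^{2/3}\log n .$$

Up to logarithms, $rk/\varepsilon^{3/2}$ samples thus suffice for risk $\varepsilon$. The $\ell_1$ guarantees require $rk/\varepsilon^2$.

## 5. Related Works

**Low-Rank Estimation Under Log Loss.** The closest work on our problem is that of Falahatgar et al. (2016). Without computational constraints, a Bayes mixture over a fine parameter grid gives risk $O(rk\log n/n)$ for model (1), by the method of Yang and Barron (1999). Nuclear-norm penalized likelihood attains fast KL rates efficiently under conditions on the largest and smallest nonzero probabilities (Cao et al., 2020; Zhu et al., 2022). To our knowledge, no earlier polynomial-time estimator attains the fast rate over all mixtures (1).

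**Spectral Estimation of Distributions.** Huang et al. (2018) learned a class of low-rank distributions in $\ell_1$ from a number of samples linear in $k$. Jain and Orlitsky (2020) handled all rank-$r$ matrices with $O(rk\varepsilon^{-2}\log^2(r/\varepsilon))$ samples. The localized SVD of Chhor et al. (2024) is the nearest predecessor of Algorithm 1. It denoises rectangles determined by the two marginals, whereas our rectangles follow the level sets of one column and are refined using earlier estimates. Landa et al. (2022) reduce the heteroskedasticity of counts by one global row and column scaling.

**Feature Geometry and Local Methods.** The view of the SVD as a modal decomposition in a chosen metric distribution comes from Xu and Zheng (2024), whose separation of feature learning from assembling resembles Steps 3 and 4 of Algorithm 1. That work does not study finite-sample KL risk. Fitting a separate low-rank model near each target appears in matrix completion (Lee et al., 2013; Agarwal et al., 2023). The numbers $\ell$ in Proposition 1 are leverage scores, and the numbers $w$ bound sensitivities in the sense of Langberg and Schulman (2010). Symbol splitting is due to Diakonikolas and Kane (2016). The proof of Theorem 2 combines the midpoint argument for maximum likelihood (van de Geer, 2000) with a Rademacher bound for nuclear-norm balls (Srebro and Shraibman, 2005).

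## 6. Conclusions and Discussion

A fixed number of latent classes can be learned under log loss at nearly the minimax rate in polynomial time, however strong the dependence. The estimator never identifies the latent classes, and its output need not have low rank.

### 6.1 Applications and Extensions

Propositions 2 and 3 apply to any Poisson intensity matrix of small nonnegative rank. One observed count table can be thinned into the $4R$ independent tables that Algorithm 1 requires. The method thus also denoises count matrices in Hellinger distance.

### 6.2 Future Directions

We do not obtain the fast rate for general mixtures when $r$ is of order $\log(n/k)$ or larger. Nor do we obtain it when only the ordinary rank is bounded. Theorem 2 gives partial progress in both cases. It remains open whether risk $\mathrm{poly}(r,\log n)\,k/n$ can be achieved in polynomial time.

## Appendix A. Proofs

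### A.1 Proof of Property 2

The standard Poisson tail bounds are
$$\mathbb P\{\xi>\mu+u\}\le e^{-u^2/(2\mu+2u/3)},\qquad\mathbb P\{\xi<\mu-u\}\le e^{-u^2/(2\mu)}.$$
Taking $u=\mu+\lambda$ in the first gives at most $e^{-3\lambda/8}$. Taking $u=(\mu+\lambda)/2$ in the second gives at most $e^{-\lambda/2}$. This proves (a).

For (b), replace each entry by a sum of $t$ independent Bernoulli variables with mean $M(x,y)/t$. Fact 3 applies with $b=1$ and $v=\sigma^2$, and its tail bound persists as $t\to\infty$. For $u=\sigma\sqrt\lambda\le\sigma^2$, we have $u^2/(2\sigma^2+2u/3)\ge3\lambda/8$. ∎

### A.2 Proof of Lemma 1

Let $\hat P_X$ be the empirical marginal of the first $\lfloor n/2\rfloor$ samples. Split $x$ into $m_x=1+\lfloor k\hat P_X(x)\rfloor$ copies, and treat the columns in the same way. Each alphabet now has at most $d$ symbols, and we pad it to $d$. Call the resulting splitting $P'$.

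If $P_X(x)>1/k$, the Chernoff bound gives $P_X(x)\le2\hat P_X(x)$ except with probability $\exp(-\lfloor n/2\rfloor/(8k))$. Thus, for large $C_0$, with probability at least $1-1/n$,
$$P_X(x)\le\max\{2\hat P_X(x),1/k\}\le2m_x/k$$
for every $x$, and likewise for every $y$. On this event $P'$ is flat. Assigning each remaining observation to uniformly random copies produces independent samples from $P'$.

Run the given algorithm and clip the entries of $\tilde P$ at $1$, which cannot increase $H(P',\tilde P)$. Let $A=\tilde P+1/(nd^2)$ entrywise, let $Z$ be its total mass, and put $Q'=A/Z$. Since $\sqrt{P'}$ is a unit vector,
$$H(A,Q')=|\sqrt Z-1|\le H(P',A)\le H(P',\tilde P)+n^{-1/2}.$$
Hence $H^2(P',Q')\le8H^2(P',\tilde P)+8/n$.

Every entry of $Q'$ is at least $1/(nd^2(d^2+1))$. By Fact 1,
$$\mathrm{KL}(P'\|Q')\le C\log n\cdot\min\{1,\ H^2(P',\tilde P)+1/n\}.$$
The event that $P'$ is not flat or that $G$ fails has probability at most $3/n$. Taking expectations gives the claimed bound for $Q'$.

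Finally, merge the copies, sending padding symbols to arbitrary original symbols. This maps $P'$ to $P$ and $Q'$ to a distribution $Q$, and it cannot increase the KL divergence. ∎

### A.3 Proof of Proposition 1

Columns $y,y'$ of one class satisfy $b_h(y')\le\Gamma b_h(y)+1/r$. Multiplying by $a_h(S)\le1$ and summing over $h$ gives (a).

Let $\Omega$ be the orthogonal projection of $\mathbb R^{\mathcal K}$ onto the row space of $M_{[d],\mathcal K}$. Take $v=\Omega e_y$ and $\ell(y)=\|v\|^2=\Omega(y,y)$. Then $M_{[d],\mathcal K}\,v=M_{[d],\mathcal K}\,e_y$ and $\sum_{\mathcal K}\ell=\operatorname{rank}\Omega\le r$. This gives (b).

Set $w(y)=\sum_hb_h(y)/b_h(\mathcal K)$, with $0/0=0$. Then $\sum_{\mathcal K}w\le r$, and $b_h(y)\le w(y)b_h(\mathcal K)$ for each $h$. Multiplying by $a_h(x)$ and summing gives (c). ∎

### A.4 Proof of Proposition 2

Fix a pass for column $y$, and let $\mathcal K$ be the class of $y$. Suppose that the pass continues past Step 1 and that the counts in Definition 1 satisfy (2). In particular, $1\le\lambda<\theta|S|\le\theta d$.

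*The rectangle contains the class.* Step 1 and (2) give $M(S,y)\le10\theta|S|+\lambda\le11\theta|S|$. For $y'\in\mathcal K$, Proposition 1(a) gives $M(S,y')\le12\Gamma\theta|S|$. Therefore $N_1(S,y')\le25\Gamma\theta|S|$, and so $\mathcal K\subseteq T$.

*Its row and column sums are small.* For $y'\in T$, (2) gives $M(S,y')\le51\Gamma\theta|S|$. Thus $M(S,T)\le51\Gamma\theta|S|d$, and at least $\lceil|S|/2\rceil$ rows of $S$ satisfy $M(x,T)\le102\Gamma\theta d$. These rows have $N_2(x,T)\le204\Gamma\theta d+\lambda$. By the choice of $S^\circ$, the same inequality holds for every $x\in S^\circ$. Applying (2) once more,
$$M(x,T)\le408\Gamma\theta d+3\lambda\le\sigma^2:=411\,\Gamma\theta d\qquad(x\in S^\circ).\tag{9}$$
So $\sigma^2\ge\lambda$ bounds all row and column sums of $M_{S^\circ,T}$.

*Probability of regularity.* The set $S$ is determined by earlier passes, $T$ is determined before $N_2$ is used, and $S^\circ$ is determined before $N_3$ is used. We may therefore apply Property 2 conditionally to $N_1$, $N_2$, and $N_3$ in turn. The pass is irregular with probability at most $6de^{-3\lambda/8}=6dn^{-9}$. There are at most $dR\le2n^3$ passes over all columns. The total failure probability is at most $12n^{-5}\le1/n$.

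*Error of a regular pass.* Write $\mu=M_{S^\circ,y}$. By orthogonality,
$$\|z-\mu\|^2=\|(I-\Pi)\mu\|^2+\big\|\Pi\big((N_4)_{S^\circ,y}-\mu\big)\big\|^2 .$$
Since $\mathcal K\subseteq T$, Proposition 1(b) and Property 1 bound the first term by
$$\ell(y)\,\|(I-\Pi)M_{S^\circ,T}\|^2\le4\sigma^2\lambda\,\ell(y).$$
The table $N_4$ is independent of $\Pi$, of $S^\circ$, and of the regularity of this pass. The second term therefore has conditional mean $\sum_{x\in S^\circ}\Pi(x,x)M(x,y)$. By Proposition 1(c) and (9), $M(x,y)\le w(y)\sigma^2$ on $S^\circ$. Since $\operatorname{tr}\Pi\le r$, this mean is at most $r\,w(y)\sigma^2$. Adding the two bounds and dividing by $\theta$ gives (4). ∎

### A.5 Proof of Proposition 3

Write $\mu(x)=M(x,y)$. A row accepted at level $\theta$ has $z(x)\ge\theta/4$, so
$$\big(\sqrt{z(x)}-\sqrt{\mu(x)}\big)^2\le\frac{(z(x)-\mu(x))^2}{z(x)}\le\frac4\theta\,(z(x)-\mu(x))^2.\tag{10}$$

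Let $B$ be the set of rows deferred at some level $\theta$ although $\mu(x)>\theta/2$. In such a pass $z(x)<\theta/4$, so $\mu(x)-z(x)$ exceeds both $\mu(x)/2$ and $\theta/4$. Hence
$$\mu(x)\le\frac8\theta\,(z(x)-\mu(x))^2.\tag{11}$$

Every row outside $B$ that enters level $\theta$ satisfies $\mu(x)\le\theta$. At the first level, this holds because $\theta_0=D$. Consequently, a set $S$ that is set to zero at level $\theta$ satisfies
$$\mu(S)\le\theta|S|+\mu(S\cap B).$$
If $\theta|S|\le\lambda$, this gives $\mu(S)\le\lambda+\mu(S\cap B)$. Otherwise, Step 1 and regularity give
$$5\theta|S|<N_1(S,y)\le2\mu(S)+\theta|S|.$$
Then $\theta|S|<\mu(S)/2$, and so $\mu(S)\le2\mu(S\cap B)$.

The sets that are set to zero are disjoint, and there are at most $R$ of them. Their contribution to $H^2$ is their total $\mu$-mass, which is at most $\lambda R+2\mu(B)$. In each pass, a row of $S^\circ$ is either accepted or deferred. Summing (10) and twice (11) therefore gives (5). ∎

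### A.6 Proof of Theorem 1

If $n<C_0k\log n$, output the uniform distribution. Its KL risk is at most $2\log k$, which satisfies both bounds for large $C$. Otherwise, by Lemma 1, it suffices to treat a flat splitting $P'$ with $\lceil n/2\rceil$ samples.

Set $D=n/k$, $\nu=n/(16R)$, and $M=\nu P'$. The column sums of $M$ are at most $4\nu/d\le D$. Draw $4R$ independent $\mathrm{Poi}(\nu)$ batch sizes and tabulate consecutive batches of samples. With an unlimited sample, these would be independent Poisson tables with mean $M$. The total batch size is $\mathrm{Poi}(n/4)$, so it exceeds $n/2$ with probability at most $e^{-3n/32}\le1/n$. In that case return zero. Otherwise run Algorithm 1 on every column and return $\tilde P=\hat M/\nu$.

We analyze the unlimited-sample run, which agrees with the actual run unless the sample is exhausted. Let $G$ be the event that it is not exhausted and that all passes are regular. Then $\mathbb P(G)\ge1-2/n$.

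Multiply (5) by $\mathbb 1_G$. In each summand, bound $\mathbb 1_G$ by the indicator that this particular pass is regular, and apply (4). Since $\sum_y\ell(y)\le rJ$ and $\sum_yw(y)\le rJ$, summing over columns gives
$$\mathbb E\big[\mathbb 1_GH^2(M,\hat M)\big]\le d\lambda R+16\cdot411\,\Gamma dRJ\,(4\lambda r+r^2)\le C\,\Gamma r^2J\,d\log^3n .$$
Now $H^2(P',\tilde P)=H^2(M,\hat M)/\nu$, so Lemma 1 yields
$$\mathbb E\,\mathrm{KL}(P\|Q)\le C\,\Gamma r^2\bar J\,\frac{k\log^6n}{n},$$
where $\bar J$ is any bound on $J$ that holds for all flat splittings.

For (6), take $\Gamma=3^r$. By (3), we may use $\bar J=(3+r^{-1}\log(n/k))^r$, and the factor $r^23^r$ is absorbed into $C^r$.

For (7), take $\Gamma=2$, so that there are at most $C\log n$ bins. After splitting, each column still has at most $s$ nonzero coefficients $b_h$. A class is then specified by at most $s$ pairs of an index and a bin, so we may use $\bar J=(Cr\log n)^s$. ∎

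### A.7 Proof of Theorem 2

If $n<C_0k\log n$ or $\varepsilon>1$, the uniform distribution satisfies the bound. Otherwise we apply Lemma 1 and write $P$ for the flat splitting. Note that $\varepsilon\ge\varepsilon^{3/2}\ge d\log n/n$.

*Feasibility.* Let $\hat P$ be the first empirical distribution. Fact 3, with $b=2/m$ and $v=4/(md)$, shows that the event $G=\{\|\hat P-P\|\le\eta\}$ has probability at least $1-1/n$ for large $C_1$. On $G$, the matrix $\hat P_r-P$ has rank at most $2r$ and norm at most $2\eta$. Hence $\|\hat P_r-P\|_*\le4r\eta$. It follows that $P\in\mathcal C$, and that $\|Q-P\|_*\le9r\eta$ for all $Q\in\mathcal C$.

On $G$, mixing $P$ slightly with the uniform distribution shows that $\mathcal C$ contains a ball of inverse-polynomial radius relative to the simplex. The objective in (8) is concave and $1/\tau$-Lipschitz. The ellipsoid method therefore finds a feasible $1/n$-optimal point $\tilde P$ in polynomial time. If it finds none, we return the uniform distribution. From here on, we condition on a first sample in $G$.

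*Basic inequality.* For $Q\in\mathcal C$, define entrywise
$$t_Q=\frac{Q-P}{P+\tau}\ge-1,\qquad f_Q=\log\Big(1+\frac{t_Q}2\Big)\ge-\log2 .$$
Let $\mathbb E_m$ denote the average over the second sample. Concavity of the logarithm gives $f_Q\ge\frac12\log\frac{Q+\tau}{P+\tau}$. Since $P\in\mathcal C$, it follows that $\mathbb E_mf_{\tilde P}\ge-1/n$.

Put $A=P+\tau$ and $B=Q+\tau$, which have equal total mass. Using $\log u\le2(\sqrt u-1)$,
$$-\mathbb E_Pf_Q=-\sum A\log\frac{A+B}{2A}+\tau\sum f_Q\ \ge\ H^2\Big(A,\frac{A+B}2\Big)-\varepsilon\log2 .$$
Since $\sqrt{(a+b)/2}+\sqrt a\le2(\sqrt a+\sqrt b)$, we have $H^2(A,\frac{A+B}2)\ge H^2(A,B)/16$. Also, $H(P,Q)\le H(A,B)+2\sqrt\varepsilon$. Taking $Q=\tilde P$ and using $1/n\le\varepsilon$,
$$H^2(P,\tilde P)\le C\varepsilon+C\sup_{Q\in\mathcal C}\big(\mathbb E_mf_Q-\mathbb E_Pf_Q\big).\tag{12}$$

*The empirical process.* Let $\xi_i$ be independent random signs. The function $t\mapsto\log(1+t/2)$ is $1$-Lipschitz on $[-1,\infty)$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
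$$\mathbb E\sup_{Q\in\mathcal C}\big(\mathbb E_mf_Q-\mathbb E_Pf_Q\big)\le2\,\mathbb E\sup_{Q\in\mathcal C}\frac1m\sum_i\xi_i\,t_Q(x_i,y_i)\le18\,r\eta\;\mathbb E\|W\|,$$
where the last step uses the duality of the nuclear and operator norms, and
$$W=\frac1m\sum_i\frac{\xi_i\,e_{x_i}e_{y_i}^{\mathsf T}}{P(x_i,y_i)+\tau}.$$

Since $P/(P+\tau)^2\le1/\tau$, Fact 3 applies to $W$ with $b=1/(m\tau)$ and $v=d/(m\tau)$. Thus
$$\mathbb E\|W\|\le C\sqrt{\frac{d^3\log n}{n\varepsilon}}+C\,\frac{d^2\log n}{n\varepsilon}\le C\sqrt{\frac{d^3\log n}{n\varepsilon}},$$
where we used $\varepsilon\ge d\log n/n$. The expected supremum in (12) is therefore at most $Crd\log n/(n\sqrt\varepsilon)=C\varepsilon$. Hence $\mathbb E[\mathbb 1_GH^2(P,\tilde P)]\le C\varepsilon$, and Lemma 1 completes the proof. ∎

## References

- A. Agarwal, M. Dahleh, D. Shah, and D. Shen. Causal matrix completion. *COLT*, 2023.
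- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
- Y. Cao, A. Zhang, and H. Li. Multisample estimation of bacterial composition matrices in metagenomics data. *Biometrika*, 2020.
- J. Chhor, O. Klopp, and A. B. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209, 2024.
- I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- M. Falahatgar, M. I. Ohannessian, and A. Orlitsky. Near-optimal smoothing of structured conditional probability matrices. *NeurIPS*, 2016.
- Q. Huang, S. M. Kakade, W. Kong, and G. Valiant. Recovering structured probability matrices. *ITCS*, 2018.
- A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020.
- B. Landa, T. Zhang, and Y. Kluger. Biwhitening reveals the rank of a count matrix. *SIAM Journal on Mathematics of Data Science*, 2022.
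- M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Lee, S. Kim, G. Lebanon, and Y. Singer. Local low-rank matrix approximation. *ICML*, 2013.
- N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.
- X. Xu and L. Zheng. Neural feature learning in function space. *Journal of Machine Learning Research*, 25, 2024.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
- Z. Zhu, X. Li, M. Wang, and A. Zhang. Learning Markov models via low-rank optimization. *Operations Research*, 2022.
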